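# Heterogeneity Aware Two-Stage Group Testing Without the Local Prevalence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** Heterogeneity aware group testing splits a population into clusters and tunes a separate pooling design to the prevalence of each. We determine how much the knowledge of these prevalence rates is worth for noiseless conservative two-stage testing of a large population, with no limit on the pool size. We construct a randomized design that uses only the cluster labels and one number, the size of the first stage. When this number is matched to the population and all prevalence rates are small, the design needs at most $2.601+o(1)$ more tests per positive sample than the best design that knows every rate. We also prove that a loss of $2.6005$ tests per positive sample is unavoidable on some low-prevalence profiles, even when the rates are known up to a permutation. The construction tests each sample logarithmically many times. If each sample may enter only a fixed number $d$ of pools, the worst-case loss is polynomial: a cost of order $t$ tests per sample becomes $t^{1-\kappa_d}$ up to a logarithmic factor, where $\kappa_d=d^d/((d+1)^{d+1}-d^{d+1})$.

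**Index Terms—** Group testing, pooled testing, heterogeneous populations, universal designs.

## I. INTRODUCTION

A pooled test reveals whether a set of samples contains a positive one. Since Dorfman [1], such tests have been used to screen large populations cheaply. Conservative two-stage algorithms are especially convenient. They run one round of pooled tests in parallel, and then test individually every sample that appeared in no negative pool.

Samples often come with labels, such as symptoms, exposure history or workplace, which divide them into clusters of different risk. Attia, Chang and Tandon [2] showed that these labels can save many tests. Their *heterogeneity aware* scheme runs doubly constant pooling within each cluster, with parameters chosen from the local prevalence. Their *heterogeneity unaware* scheme ignores the labels and uses the average prevalence.

The aware scheme thus uses two kinds of information: the partition into clusters, and the prevalence of every cluster. The partition is observed, whereas the rates must be estimated from past data. The experiments in [2, Fig. 10] show that estimation errors increase the number of tests. We ask how much of the gain survives when the designer has the partition but cannot tell which clusters are risky. We call such a designer *blind*.

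**Main contributions:** Our results concern noiseless tests and pools of unrestricted size.

1. We give a *multiscale design* that depends only on the partition and the number of pools. Given one aggregate statistic of the profile, it matches the best aware design up to $O(1)$ tests per positive sample as the population grows. At low prevalence the loss is at most $2.601+o(1)$ (Theorem 1 and Corollary 1). For comparison, the aware optimum spends about $2.08\ln(1/p_c)$ tests per positive sample in a cluster of small prevalence $p_c$.
2. We prove a converse for all blind designs. It places the worst-case loss at low prevalence between $2.6005$ and $2.601$ tests per positive sample (Theorem 2).
3. Under a fixed limit on the number of tests per sample, we show that the worst-case loss is polynomial, and we find its exponent (Theorem 3).

**Related work:** For a homogeneous population, Mézard and Toninelli [3] proved that the optimal two-stage cost per sample is asymptotic to $p\ln(1/p)/\ln^2 2$ as $p\to0$. Broder and Kumar [4] and Aldridge [5] analyzed doubly constant pooling, and [5] gave lower bounds for conservative testing. Our converses start from an idea in [3], which splits the cost of a pool among its members and applies a correlation inequality.

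The algorithms for non-identical priors in [2], [6], [7] take the probabilities as input. Aprahamian, Bish and Bish [8] allow imperfectly observed risks, for Dorfman testing with disjoint pools. Nikolopoulos et al. [9] consider families whose infection states are unknown. Their two-stage algorithm classifies families as heavily or lightly infected, pools again in the second stage, and allows a small error probability. The survey [10] raises universality with respect to the prior as an open direction. We know of no earlier conservative two-stage design that attains even the leading constant of the aware optimum for all low-prevalence profiles without the local rates.

Hashing blocks of geometrically growing size into pools is the idea behind the fast decoders of Cheraghchi and Nakos [11] and Price and Scarlett [12]. Wang, Gabrys and Guruswami [13] brought the leading constant of that scheme arbitrarily close to $1/\ln^2 2$. Those designs use nested blocks and a separate set of pools for each scale. We borrow the blocks for a different purpose and make two changes. All scales share the same pools, as in a Bloom filter [14], so only the total load has to be known. The partitions at different scales are independent, which keeps the second stage at $O(1)$ tests per positive sample.

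## II. SYSTEM MODEL

There are $N\ge2$ samples in $C$ known clusters, and cluster $c$ has $N_c=\alpha_cN$ samples. Samples are independent, and those in cluster $c$ are positive with probability $p_c\in[0,1)$. The *profile* is $\vec p=(p_1,\dots,p_C)$ together with the fractions $\alpha_c$. The average prevalence is $p=\sum_c\alpha_cp_c$.

A design $\psi$ is a possibly random collection of $T_1$ pools, chosen independently of the statuses. A sample is *hidden* if it lies in no negative pool. The $T_2$ hidden samples are tested individually. The cost is
$$T(\psi;\vec p)=\mathbb E[T_1+T_2]/N .$$

For a fixed profile, define
$$T^{\rm aware}(\vec p)=\limsup_{N\to\infty}\ \inf_\psi\ T(\psi;\vec p).$$
The infimum includes designs that mix clusters. When the clusters have equal size, also define
$$T^{\rm blind}(\vec p)=\limsup_{N\to\infty}\ \inf_\psi\ \max_{\pi}\ T(\psi;\pi\vec p),$$
where $\pi$ ranges over permutations of the clusters. Here the designer knows the entire list of rates and lacks only their assignment to clusters. A lower bound on $T^{\rm blind}$ therefore applies to any designer who knows less.

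A subscript $d$ restricts each sample to at most $d$ first-stage pools. In the notation of [2], this is $r_{\max}=d+1$.

We use the constants
$$\lambda=\frac1{\ln^22}=2.08136\ldots,\qquad \sigma=\sum_{n\ge1}\frac{\log_2n}{n2^n}=0.24943\ldots,\qquad \Delta=\lambda(1+\sigma)=2.6005\ldots$$
We write $g(x)=-\ln(1-e^{-x})$. It is classical that $xg(x)\le1/\lambda$, with equality only at $x=\ln2$, and that $xg(x)\to0$ as $x\to0$ or $x\to\infty$.

## III. OVERVIEW OF TESTING WITH KNOWN PREVALENCE RATES

Consider doubly constant pooling at prevalence $x$, with $d$ pools per sample and pool size $s$. As $N\to\infty$, its cost is [4], [5, Theorem 4]
$$\frac ds+x+(1-x)\big(1-(1-x)^{s-1}\big)^d.\tag{1}$$
Define
$$\Phi(x)=x+\lambda x\ln\frac{e}{\lambda x},\qquad \Phi(\vec p)=\sum_c\alpha_c\Phi(p_c),\qquad \tau_d(\vec p)=\sum_c\alpha_c\,p_c^{d/(d+1)},$$
with $\Phi(0)=0$. The following benchmark is a routine extension of the homogeneous estimates in [3], [5]. It is proved in Appendix A.

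**Lemma 1 (Aware Benchmark):**

(a) $T^{\rm aware}(\vec p)=\Phi(\vec p)+o(p)$, uniformly over profiles as $\max_cp_c\to0$. For all profiles, $T^{\rm aware}(\vec p)\ge\Phi(\vec p)-O(p)$.

(b) For all profiles and all $d\ge1$,
$$2^{-d-1}\tau_d(\vec p)\le T_d^{\rm aware}(\vec p)\le(d+2)\tau_d(\vec p).$$

## IV. MAIN RESULTS AND DISCUSSIONS

### A. A Design That Uses No Local Prevalence Rate

Let $\gamma$ be Euler's constant, and put
$$\theta=\sqrt2\,\lambda e^{-\gamma-\sigma}=1.287\ldots,\qquad J=\lceil2\log_2N\rceil .$$
The *multiscale design* with $M$ pools is built as follows, with all choices independent.

- **Blocks:** For each level $j=0,\dots,J-1$, give cluster $c$ a set of $n_{c,j}=\lceil N_c/(\theta2^j)\rceil+1$ blocks. Each sample joins one uniformly random block of its cluster at every level.
- **Pools:** Put each block, whatever its cluster and level, into one uniformly random pool among the $M$ pools.

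To see why this adapts to the prevalence, take a cluster in which a fraction $x$ of the samples is positive. Blocks much smaller than $1/x$ are mostly negative, so a negative sample gets about $\log_2(1/x)$ useful tests. This is the number that an aware designer would choose. Larger blocks are mostly positive, but they are few and spoil few pools.

The number of pools that such a cluster needs per sample is bounded by
$$\rho(x)=\lambda x\ln\frac1{\lambda x}+2.6006\,x+x^2 .$$
The function $\rho$ is concave and increasing on $[0,1]$, with $\rho(0)=0$. The next two results are proved in Appendix B. The first assumes nothing about how the positive samples arise.

**Theorem 1:** There is an absolute constant $K$ with the following property. Fix any set of $k$ positive samples. Let $k_c$ of them lie in cluster $c$, and put $x_c=k_c/N_c$. If
$$M\ge\sum_cN_c\,\rho(x_c)+K(C+\sqrt k)\ln N,\tag{2}$$
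then the multiscale design satisfies
$$\mathbb E\,T_2\le k+2.0814\sum_ck_c(1-x_c)+2 .$$

**Corollary 1:** Suppose that $C=o(N/\ln N)$. For $R\ge0$, let $\psi_R$ be the multiscale design with $M=\lceil RN+K'(C+\sqrt N\ln N)\ln N\rceil$, where $K'$ is a sufficiently large absolute constant.

(a) For every profile with $\sum_c\alpha_c\rho(p_c)\le R$, we have $T(\psi_R;\vec p)\le R+3.0814\,p+o(1)$. If $\sum_c\alpha_c\rho(p_c)=R$, then
$$T(\psi_R;\vec p)\le\Phi(\vec p)+2.601\,p+o(1).\tag{3}$$

(b) Suppose instead that the samples are independent with individual rates $p_{(1)}\le\dots\le p_{(N)}$ and mean $p$. Use consecutive groups of $\lceil\sqrt N\rceil$ samples as clusters, and take $R=\frac1N\sum_i\rho(p_{(i)})$. Then $\psi_R$ costs at most $\frac1N\sum_i\Phi(p_{(i)})+2.601\,p+o(1)$.

Part (b) bears on the question in [2] of how to choose the clusters. At the stated loss, a ranking of the patients and the single number $R$ replace all individual rates and all risk thresholds.

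### B. The Price of Blindness

The loss in (3) cannot be removed. Define the worst-case loss per positive sample at low prevalence by
$$\Delta^*=\lim_{p_0\to0}\ \sup\ \frac{T^{\rm blind}(\vec p)-T^{\rm aware}(\vec p)}{p}.$$
The supremum is over profiles with any number of equal-size clusters and $0<\max_cp_c\le p_0$.

**Theorem 2:** For all $\epsilon,p_0>0$, there is a profile with equal-size clusters and $0<\max_cp_c\le p_0$ such that
$$T^{\rm blind}(\vec p)\ge\Phi(\vec p)+(\Delta-\epsilon)\,p .$$
Consequently, $2.6005<\Delta\le\Delta^*\le2.601$.

The proof is in Appendix C. The hard profile has many clusters, most of them free of positives, and its positive samples are spread over many scales of prevalence. A pool that takes $b$ samples from one cluster serves them inefficiently when the local prevalence is near $1/b$. On this profile, no choice of the numbers $b$ avoids that inefficiency.

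### C. A Fixed Number of Tests per Sample

The multiscale design spends one test per sample on each scale. With only $d$ tests available, some scales must be served badly. Let
$$\kappa_d=\frac{d^d}{(d+1)^{d+1}-d^{d+1}} .$$

**Theorem 3:** Fix $d\ge1$.

(a) For each $t\in(0,1]$, there is a design with $d$ pools per sample that depends only on $t$ and the partition. On every fixed profile with $\tau_d(\vec p)\le t$, its cost is at most $(d+1+2\cdot3^d)\,t^{1-\kappa_d}+o(1)$ as $N\to\infty$.

(b) There is $c_d>0$ such that, for all sufficiently small $t$, some profile with equal-size clusters and $\tau_d(\vec p)\le t$ has
$$T^{\rm blind}_d(\vec p)\ge c_d\Big(\frac t{\ln(1/t)}\Big)^{1-\kappa_d}.$$

The proof is in Appendix D. By Lemma 1(b), the aware cost of these profiles is $O(t)$. Knowledge of the local rates can therefore save a polynomial factor when $r_{\max}$ is fixed.

## V. NUMERICAL EXAMPLES AND COMPARISONS

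- **A profile from [2]:** Take rates $(0.005,0.05,0.5)$ with fractions $(0.8,0.12,0.08)$. For $N=10000$, the costs reported in [2] are $0.3733$ for the unaware scheme and $0.1754$ for the aware scheme. Bound (8) in Appendix B gives the multiscale design a limiting cost below $0.326$. At such high prevalence the additive loss is substantial, and only part of the gain is recovered.

- **One risky cluster of unknown identity:** Let one of $C\ge1/x$ equal clusters have small prevalence $x$, and let the others have prevalence $0$. The multiscale design has limiting cost at most $(\Phi(x)+2.601x)/C\sim(\lambda x/C)\ln(1/x)$. The unaware scheme costs $\sim(\lambda x/C)\ln(C/x)$.

  Any blind design that keeps each pool inside one cluster costs at least $1/C$. Indeed, choose the risky cluster uniformly. A pool of size $s$ lies in it with probability $1/C$, and then clears $s(1-x)^s\le1/x\le C$ of its samples on average. Hence $\mathbb ET_2\ge N/C-\mathbb ET_1$. Both alternatives lose an unbounded factor as $x\to0$ with $\ln C/\ln(1/x)\to\infty$.

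- **Limited tests per sample:** The table gives the exponent $a$ in the worst-case cost $t^{a+o(1)}$ over profiles with $\tau_d\le t$. The unaware scheme costs $\Theta(p^{d/(d+1)})$, where $p\le t$ and $p$ can be of order $t$.

| $r_{\max}=d+1$ | Unaware | Blind (Theorem 3) | Aware |
|---|---|---|---|
| 2 | 1/2 | 2/3 | 1 |
| 3 | 2/3 | 15/19 | 1 |
| 4 | 3/4 | 148/175 | 1 |

## VI. CONCLUSION

We separated the value of knowing the clusters from the value of knowing their prevalence rates. Without pooling constraints, the partition and one aggregate number suffice up to $2.60$ tests per positive sample at low prevalence. This worst-case constant is tight to within $10^{-3}$. With a fixed number of tests per sample, the rates are worth a polynomial factor whose exponent we determined. Our constructions use large pools, and we have not determined the price of blindness under a pool size limit, with noisy tests, or with a non-conservative second stage.

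## APPENDIX A
## PROOF OF LEMMA 1

We first prove an inequality used in all our lower bounds. Call $w_c=-\ln(1-p_c)$ the *weight* of cluster $c$.

**Lemma 2:** Let the weights be independent random variables, possibly constant, and let the samples be independent given the weights. Every design that is independent of the weights has expected cost at least $\sum_c\alpha_cF(w_c)$. Here $F(w)$, which depends only on the law of $w$, is the infimum of
$$\sum_j\frac{\ell(b_j)}{b_j\,(y_j+\ell(b_j))}+\mathbb E\Big[1-e^{-w}+e^{-w}\prod_j\big(1-e^{-y_j-(b_j-1)w}\big)\Big]\tag{4}$$
over finite lists of pairs $(b_j,y_j)$ with integer $b_j\ge1$ and real $y_j\ge0$. We write $\ell(b)=-\ln\mathbb Ee^{-bw}$ and set $0/0=0$. For designs with at most $d$ pools per sample, the lists may be restricted to at most $d$ entries.

*Proof:* Condition on the design, and let $\ell_c$ be the function $\ell$ of $w_c$. Suppose that a pool has $b_c$ samples from each cluster $c$. To each of its samples from cluster $c$, assign the pair $b=b_c$, $y=\sum_{c'\ne c}\ell_{c'}(b_{c'})$ and the *price* $\ell_c(b)/(b(y+\ell_c(b)))$. The prices in a pool sum to at most $1$.

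Fix a sample in cluster $c$, and condition on $w_c$ and on this sample being negative. A pool in which it has the pair $(b,y)$ is positive with probability $1-e^{-y-(b-1)w_c}$. These events are increasing functions of independent variables, namely the other weights and the uniform variables that generate the statuses. By Harris's inequality [15], they all occur with probability at least the product of their probabilities. Summing prices and probabilities of being hidden over all samples gives the claim. ∎

We will also use the tangent inequality
$$mE+qe^{-E}\ge m\ln(eq/m)\qquad(m,q>0,\ E\in\mathbb R).\tag{5}$$

*Proof of (a):* A cluster of prevalence $0$ is cleared by one pool, so take a cluster of small prevalence $x>0$ and constant weight $w$. Put $u_j=y_j+(b_j-1)w$, so that the prices are $w/(u_j+w)$. If some $u_j<w$, then (4) is at least $1/2\ge\Phi(x)$. Otherwise $(u_j+w)g(u_j)\le1/\lambda+wg(w)$. The $j$th price is then at least $mg(u_j)$, where
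$$m=\frac w{1/\lambda+wg(w)}=\lambda x\big(1+O(x\ln(1/x))\big).$$
Applying (5) with $E=\sum_jg(u_j)$ and $q=1-x$ gives $F\ge\Phi(x)-O(x^2\ln^2x)$. For $x$ bounded away from zero, $\Phi(x)=O(x)$. This proves both lower bounds.

For the upper bound, treat the clusters separately. Let $d=\lceil\log_2(1/(\lambda x))\rceil$, and define $y$ by $d\,g(y)=\ln(1/(\lambda x))$. Then $y=\ln2+O(1/d)$, so $yg(y)=1/\lambda-O(1/d^2)$. With $s=\lfloor y/w\rfloor+1$, expression (1) is at most
$$\frac{w\ln(1/(\lambda x))}{yg(y)}+x+\lambda x=\Phi(x)+O(x/d).$$

*Proof of (b):* Let $x>0$ and $z=x^{d/(d+1)}$. Taking $s=\lceil1/z\rceil$ in (1) gives at most $(d+2)z$. For the lower bound, (4) is at least $z/2$ if $x\ge1/2$ or if some price is at least $z/2$. Otherwise every $u_j\ge w/z\ge x^{1/(d+1)}$. Each of the at most $d$ factors in (4) is then at least $x^{1/(d+1)}/2$, so (4) is at least $2^{-d-1}z$. ∎

## APPENDIX B
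## PROOF OF THEOREM 1 AND COROLLARY 1

### A. Sums Over the Scales

Let $a(u)=(1-e^{-u})/u=\int_0^1e^{-us}ds$, with $a(0)=1$.

**Lemma 3:** For $0<x\le1$,
$$x\sum_{j\ge0}a(\theta x2^j)\le\rho(x)\ln2,\qquad\prod_{j\ge0}\Big(1-\tfrac12e^{-\theta x2^j}\Big)\le2.0814\,x.\tag{6}$$

*Proof:* Put $S(v)=\sum_{j\ge0}e^{-v2^j}$ and $S_0(v)=\log_2(1/v)+\frac12-\frac\gamma{\ln2}$. This is a standard harmonic sum [16], with Mellin transform $\Gamma(s)/(1-2^{-s})$. The residues on the imaginary axis give $S(v)=S_0(v)+Q(v)+o(1)$ as $v\to0$, where
$$Q(v)=\frac1{\ln2}\sum_{n\ne0}\Gamma(\chi_n)v^{-\chi_n},\qquad\chi_n=\frac{2\pi in}{\ln2}.$$
The function $S(v)-S_0(v)-\sum_{j\ge1}(1-e^{-v2^{-j}})$ is invariant under $v\mapsto2v$, so it equals $Q(v)$ for all $v>0$. The identity $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$ gives $|Q|\le\eta:=2\cdot10^{-6}$. Hence
$$S_0(v)-\eta\le S(v)\le S_0(v)+\eta+v\qquad(v>0).$$

Take $v=\theta x$. By the choice of $\theta$, we have $S_0(v)\ln2=\ln(1/(\lambda x))+\sigma$. First,
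$$\sum_ja(v2^j)=\int_0^1S(vs)\,ds\le S_0(v)+\frac1{\ln2}+\eta+\frac v2 .$$
Multiplying the right side by $x/\ln2$ gives
$$\lambda x\ln\frac1{\lambda x}+(\Delta+\lambda\eta\ln2)x+\frac{\theta x^2}{2\ln2}\le\rho(x).$$
Second,
$$-\sum_j\ln\big(1-\tfrac12e^{-v2^j}\big)=\sum_{n\ge1}\frac{S(nv)}{n2^n}\ge(S_0(v)-\eta)\ln2-\sigma=\ln\frac1{2^\eta\lambda x},$$
and $2^\eta\lambda<2.0814$. ∎

### B. Proof of Theorem 1

*Number of positive blocks.* If $h$ balls are thrown into $n$ bins, the expected number of occupied bins is
$$\sum_{i=0}^{h-1}(1-1/n)^i\le1+n(1-e^{-h/n}).\tag{7}$$
The derivative of $n(1-e^{-h/n})$ in $n$ lies in $[0,1]$, and $n_{c,j}\le N_c/(\theta2^j)+2$. Thus cluster $c$ has on average at most $3+k_c\,a(\theta x_c2^j)$ positive blocks at level $j$. By (6) and (2), the total number $Z$ of positive blocks satisfies
$$\mathbb EZ\le M\ln2-s,\qquad s=K(C+\sqrt k)\ln N\ln2-3CJ .$$
For $K$ large, $s\ge2+2\sqrt{2kJ\ln N}$.

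*Number of positive pools.* Let $Y$ be this number. By (7) and Jensen's inequality,
$$\mathbb EY\le1+M(1-e^{-\mathbb EZ/M})\le\frac M2+1-\frac s2\le\frac M2-\sqrt{2kJ\ln N}.$$
We can generate $Y$ from $kJ$ independent pairs. For each positive sample and each level, draw a block and a pool label. Send each positive block to the label of its lowest-indexed positive member. Changing one pair affects at most two blocks, so it changes $Y$ by at most $2$. McDiarmid's bounded differences inequality [17] gives $\Pr(Y>M/2)\le1/N$. This is trivial if $k=0$.

*Hidden negative samples.* Fix a negative sample in cluster $c$. Let $L$ be the number of levels at which its block is negative. Condition on all block memberships and on the pools of the positive blocks. The $L$ negative blocks are still placed independently and uniformly, so the sample is hidden with probability $(Y/M)^L$. Since the levels are independent,
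$$\Pr(\text{hidden})\le\frac1N+\mathbb E\,2^{-L}=\frac1N+\prod_{j<J}\Big(1-\tfrac12(1-1/n_{c,j})^{k_c}\Big).$$
We have $(1-1/n_{c,j})^{k_c}\ge e^{-k_c/(n_{c,j}-1)}\ge e^{-\theta x_c2^j}$.

If $k_c=0$, the product is $2^{-J}\le1/N$. If $k_c\ge1$, then $\theta x_c2^J\ge N$, so the factors of (6) with $j\ge J$ have product at least $1-e^{-N}$. In both cases,
$$\Pr(\text{hidden})\le2.0814\,x_c+2/N .$$
Summing over the negative samples and adding the $k$ positive ones proves the theorem. ∎

### C. Proof of Corollary 1

In both parts, let $p_c=\mathbb Ex_c$. By concavity, $\sum_cN_c\rho(x_c)$ has mean at most $\sum_cN_c\rho(p_c)$. In (a), this is at most $RN$.

In (b), each $p_c$ is at most every rate in the next cluster. Hence every bounded increasing function $h$ satisfies
$$\sum_cN_c\,h(p_c)\le\sum_ih(p_{(i)})+O(\sqrt N).$$
Taking $h=\rho$ bounds the mean by $RN+O(\sqrt N)$.

Changing one status changes $\sum_cN_c\rho(x_c)$ by at most $\max_cN_c\rho(1/N_c)=O(\ln N)$. By McDiarmid's inequality, (2) holds with probability at least $1-1/N$ when $K'$ is large. Theorem 1 and the concavity of $x(1-x)$ now give
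$$T\le R+\sum_c\alpha_c\big[p_c+2.0814\,p_c(1-p_c)\big]+o(1).\tag{8}$$

Part (a) follows because $\rho(x)+x+2.0814\,x(1-x)\le\Phi(x)+2.601x$. In (b), concavity gives $R\le\sum_c\alpha_c\rho(p_c)$, so (3) holds for the cluster means. It remains to apply the comparison above to the increasing function $h(x)=\Phi(x)+2.601x$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

We draw the cluster weights independently from a common law and bound (4) from below. The first step shows that this suffices.

### A. From Random Rates to a Fixed Profile

**Lemma 4:** Let $P=1-e^{-w}$ have law $\mu$ on $\{0\}\cup[p',p'']$, where $0<p'\le p''<1$ and $\mu(\{0\})>0$. There is a sequence of profiles with equal-size clusters and rates at most $p''$ whose empirical laws converge weakly to $\mu$, and along which $T^{\rm blind}\ge F(w)-o(1)$. The same holds for $T_d^{\rm blind}$, with lists of at most $d$ entries.

*Proof:* Fix a small $\zeta>0$. Round the positive values of $P$ up to a finite grid in $[p',p'']$ of mesh at most $\zeta$, obtaining a law $\mu'$. Let $\vec p$ have $\lceil(1+\zeta)C\mu'(\{v\})\rceil$ clusters at each grid point $v$, and the remaining clusters at $0$.

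For large $C$, the law of large numbers shows that $C$ independent draws from $\mu$ are, with probability at least $1-\zeta$, coordinatewise at most some permutation of $\vec p$. The cost of a design is increasing in each rate, and $T_2\le N$. By Lemma 2, every design therefore satisfies
$$F(w)\le\max_\pi T(\psi;\pi\vec p)+\zeta .$$
Let $\zeta\to0$, with $C\to\infty$ sufficiently fast. ∎

### B. An Inequality for One Pool

The next lemma is the source of the constant $1+\sigma$.

**Lemma 5:** Let $0<\delta<1+\sigma$. For all sufficiently small $\beta>0$ and every $x_0$, the density $f(x)=\frac\beta2e^{-\beta|x-x_0|}$ satisfies
$$\lambda y\int f(x+\delta)\,g(y+be^x)\,dx\le\int f(x)\,a(be^x)\,dx\qquad(b\ge0,\ y>0).\tag{9}$$

*Proof:* For $b=0$, this is $\lambda yg(y)\le1$. Let $b=e^{-z}>0$, and define
$$G(z)=\int f(x+z)e^{-e^x}dx,\qquad\text{so that}\qquad G'(z)=\int f(x+z)e^xe^{-e^x}dx>0 .$$
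Like $f$, both $G$ and $G'$ change by a factor of at most $e^{\beta|s|}$ when the argument is shifted by $s$.

Let $X$ be exponential with mean $1$, and let $V_y$ have the law $\Pr(V_y=n)=e^{-ny}/(ng(y))$ for $n\ge1$. Expand $a(u)=\int_0^1e^{-us}ds$ and $g(y+u)=\sum_ne^{-ny-nu}/n$. Then (9) becomes
$$\lambda yg(y)\ \mathbb E\,G(z+\delta-\ln V_y)\le\mathbb E\,G(z+X).\tag{10}$$

We have $\mathbb E\ln V_{\ln2}=\sigma$. So there are $c>0$ and a compact neighborhood $U\subset(0,\infty)$ of $\ln2$ on which $\delta-\mathbb E\ln V_y\le1-c$.

For $y\notin U$, we have $\lambda yg(y)\le1-c'$ for some $c'>0$. The left side of (10) is then at most $(1-c')e^{\beta\delta}G(z)$. For small $\beta$, this is at most $G(z)\le\mathbb EG(z+X)$.

For $y\in U$, integrate the bounds on $G'$ to get
$$G(z+s)\le G(z)+G'(z)\frac{e^{\beta s}-1}\beta\quad(s\in\mathbb R),\qquad G(z+s)\ge G(z)+G'(z)\frac{1-e^{-\beta s}}\beta\quad(s\ge0).$$
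The right side of (10) is thus at least $G(z)+G'(z)/(1+\beta)$. The left side is at most
$$G(z)+G'(z)\,\frac{\mathbb Ee^{\beta(\delta-\ln V_y)}-1}\beta .$$
As $\beta\to0$, the last fraction tends to $\delta-\mathbb E\ln V_y\le1-c$. The convergence is uniform on $U$, where the laws of $V_y$ have uniformly geometric tails. This proves (10) for small $\beta$, uniformly in $z$ and $x_0$. ∎

### C. The Hard Law

Fix $\delta$ and $\beta<1$ as in Lemma 5. All estimates below are for $D\to\infty$, uniformly in $b$ and $y$. Center $f$ at $x_0=-2D$, and put
$$\mathcal A=[-3D,-D],\qquad\mathcal B=[-5D/2,-3D/2],\qquad\varepsilon=e^{-6D}.$$
Let $\ln w$ have the sub-probability density $\varepsilon e^{-x}f(x)$ on $\mathcal A$, and let $w=0$ otherwise. Then $P=1-e^{-w}\le e^{-D}$. Also $\Pr(w>0)\le e^{-3D}$, so $\ell(b)\le2e^{-3D}$ for all $b$. Since $f$ has mean $-2D$ and exponential tails,
$$\mathbb EP=\varepsilon(1+o(1)),\qquad\mathbb E\,\Phi(P)=\varepsilon\big[1+\lambda(1+2D-\ln\lambda)+o(1)\big].\tag{11}$$

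If a list contains a price of at least $1/2$, then (4) exceeds the bound we seek. So consider a pair $(b,y)$ with price below $1/2$. Put $b'=b-1$ and
$$I=\lambda\int_{\mathcal B}f(x+\delta)\,g(y+b'e^x)\,dx,\qquad H=\int_{\mathcal A}f(x)\,a(b'e^x)\,dx .$$
We show in two steps that $(y+\ell(b))I\le(1+o(1/D))H$.

*Step 1: $yI\le(1+O(e^{-\beta D/3}))H$.* Suppose first that $b'\le e^{8D/3}$. The range $x\le-8D/3$ contributes at least $\frac12a(1)e^{-2\beta D/3}$ to $\int_{\mathbb R}f(x)a(b'e^x)dx$. The complement of $\mathcal A$ contributes at most $e^{-\beta D}$. So this integral is $(1+O(e^{-\beta D/3}))H$, and Lemma 5 applies.

If $b'>e^{8D/3}$, then $u=b'e^x\ge e^{D/6}$ on $\mathcal B$. There $yg(y+u)\le2ye^{-y-u}\le e^{-u}$, and $\lambda f(x+\delta)e^{-u}\le f(x)a(u)$ for large $D$. Hence $yI\le H$.

*Step 2: $\ell(b)I=O(De^{-3D})H$.* If $b\ge2$, then $u=b'e^x\ge e^{-3D}$ on $\mathcal B$, so $g(y+u)\le g(u)=O(D)\,a(u)$. If $b=1$, the price condition gives $y>\ell(1)\ge\varepsilon/2$, so $g(y)=O(D)\,a(0)$. In both cases $I=O(D)H$, because $f(x+\delta)\le e^{\beta\delta}f(x)$. Now use $\ell(b)\le2e^{-3D}$.

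Next, $a(u+w)\ge e^{-w}a(u)$ implies
$$\frac{\ell(b)}b\ge\frac{\mathbb E(1-e^{-bw})}b=\varepsilon\int_{\mathcal A}f(x)\,a(be^x)\,dx\ge\varepsilon e^{-e^{-D}}H .$$
Together with the two steps, this shows that the price of $(b,y)$ is at least $\xi\varepsilon I$, for some $\xi=1-o(1/D)$ that does not depend on the pair.

Define $m(w)=\xi\lambda w\,f(x+\delta)/f(x)$ when $x=\ln w\in\mathcal B$, and $m(w)=0$ otherwise. The last conclusion reads
$$\text{price of }(b,y)\ \ge\ \mathbb E\big[m(w)\,g(y+(b-1)w)\big],$$
where terms with $m=0$ are zero. Sum this over the list. Then apply (5) for each $w$ with $m(w)>0$, taking $q=e^{-w}$ and $E=\sum_jg(y_j+(b_j-1)w)$. We obtain
$$F(w)\ge\mathbb EP+\xi\lambda\varepsilon\int_{\mathcal B}f(x+\delta)\Big[1-e^x-x-\ln(\xi\lambda)-\ln\frac{f(x+\delta)}{f(x)}\Big]dx .$$
The density $f(\cdot+\delta)$ has mean $-2D-\delta$, and the last logarithm is at most $\beta\delta$. Comparing with (11) gives
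$$F(w)\ge\mathbb E\,\Phi(P)+\big(\lambda\delta(1-\beta)-o(1)\big)\,\mathbb EP .$$

Choose $\delta$ close to $1+\sigma$, then $\beta$ small, then $D$ large with $e^{-D}\le p_0$. Since $\Phi$ is continuous, Lemma 4 gives the first assertion of Theorem 2. With Lemma 1(a), it yields $\Delta^*\ge\Delta$.

Finally, $\sum_c\alpha_c\rho(p_c)$ is invariant under permutations of equal-size clusters. Corollary 1(a) and Lemma 1(a) therefore give $\Delta^*\le2.601$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

For $A\ge1$, define the nonincreasing sequence
$$z_0=1/A,\qquad z_j=z_{j-1}^{(d+1)/d}/A\quad(1\le j\le d).\tag{12}$$
Solving the recursion gives $z_j=A^{-e_j}$ with $e_j=(d+1)(1+1/d)^j-d$. In particular, $z_d=A^{-1/\kappa_d}$.

### A. Upper Bound

Take $A=t^{-\kappa_d}$, so that $z_d=t$, and put $b_j=z_{j-1}^{-(d+1)/d}$. Each level $j=1,\dots,d$ has its own $M=\lceil AtN\rceil$ pools. At level $j$, assign the samples of cluster $c$ uniformly to $\lceil N_c/b_j\rceil$ blocks, and assign the blocks uniformly to these pools. All choices are independent.

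Let $x_c$ be the realized fraction of positives in cluster $c$. The number of positive blocks at level $j$ is at most
$$C+\sum_cN_c\min\{x_c,1/b_j\}\le C+Nb_j^{-1/(d+1)}\sum_c\alpha_cx_c^{d/(d+1)}.$$
With probability $1-o(1)$ over the statuses, this is at most $2Nt\,b_j^{-1/(d+1)}\le2Mz_j/z_{j-1}$ for every $j$. Condition on such statuses.

Take a negative sample in cluster $c$, and put $z=x_c^{d/(d+1)}$. Its level-$j$ pool is positive with probability at most
$$\min\Big\{1,\ x_cb_j+\frac{2z_j}{z_{j-1}}\Big\}\le3\,\frac{\max\{z,z_j\}}{\max\{z,z_{j-1}\}}.$$
Indeed, the right side equals $3$ if $z>z_{j-1}$. Otherwise $x_cb_j=(z/z_{j-1})^{(d+1)/d}\le z/z_{j-1}$.

The levels are independent and the product telescopes. The sample is therefore hidden with probability at most $3^dA\max\{z,t\}$. Since $p\le\tau_d(\vec p)\le t$,
$$T\le dAt+p+3^dA(\tau_d(\vec p)+t)+o(1)\le(d+1+2\cdot3^d)\,t^{1-\kappa_d}+o(1).$$

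### B. Lower Bound

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$. Let $u=2^{-n}$. For each $z\in\{2^{-1},\dots,2^{-n}\}$, let the prevalence $P$ equal $z^{(d+1)/d}$ with probability $u/(4z)$. Let $P=0$ with the remaining probability, which exceeds $1/2$. Then $\mathbb EP^{d/(d+1)}=nu/4$.

Take a list of at most $d$ pairs, ordered so that $b_1\le b_2\le\cdots$. Suppose that (4) is at most $Au$, where $A\ge1$. We show that $A\gtrsim u^{-\kappa_d}$, using two consequences of this assumption.

First, for every $z\in[u,1]$,
$$\prod_j\min\big\{1,\ y_j+(b_j-1)z^{(d+1)/d}\big\}\lesssim Az.\tag{13}$$
For $z$ in the grid, this follows by keeping one atom in the expectation in (4), since $w\ge P$, $e^{-w}\ge1/2$ and $1-e^{-s}\ge\frac12\min\{1,s\}$. Rounding any other $z$ down to the grid changes each factor by a factor of at most $4$.

Second,
$$b_j<\frac1{2Au}\quad\Longrightarrow\quad y_j\gtrsim\frac{b_j^{-1/(d+1)}}A.\tag{14}$$
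To see this, round $b_j^{-d/(d+1)}\in[u,1]$ down to the grid. That atom gives $\ell(b_j)\ge\mathbb E(1-e^{-b_jw})\gtrsim ub_j^{d/(d+1)}$. The $j$th price is at most $Au$, so $\ell(b_j)/(y_j+\ell(b_j))\le Aub_j<1/2$. Therefore $y_j\ge\ell(b_j)/(2Aub_j)$, which proves (14).

Define $z_j$ by (12). Suppose for contradiction that $z_d\ge\Lambda u$, where $\Lambda$ is a large constant. None of the hidden constants will depend on $\Lambda$. We prove by induction on $i\le d$ that the list has an $i$th entry and that $\min\{1,y_i\}\gtrsim z_i/z_{i-1}$.

By the induction hypothesis, the first $i-1$ factors in (13) have product $\gtrsim z_{i-1}/z_0=Az_{i-1}$. Apply (13) with $z=cz_{i-1}$ for a small constant $c$. This is allowed once $\Lambda\ge1/c$. The remaining factors have product $\lesssim c$, which is less than $1$ for small $c$. So an $i$th entry exists. Since $b_i$ is the smallest of the remaining $b_j$, we have $(b_i-1)z^{(d+1)/d}<1$. Hence
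$$b_i\lesssim z_{i-1}^{-(d+1)/d}=\frac1{Az_i}\le\frac1{\Lambda Au}.$$
For large $\Lambda$, (14) applies and gives $y_i\gtrsim z_{i-1}^{1/d}/A=z_i/z_{i-1}$. This completes the induction.

The list thus has exactly $d$ entries, and (13) with $z=u$ gives $Az_d\lesssim Au$. This is a contradiction for large $\Lambda$. We conclude that $A^{-1/\kappa_d}=z_d\lesssim u$. For small $u$ this excludes $A=1$, so $F(w)\gtrsim u^{1-\kappa_d}$.

Given a small $t$, take the least $n\ge1$ with $n2^{-n}\le t$. Then $u\gtrsim t/\ln(1/t)$ and $\mathbb EP^{d/(d+1)}\le t/4$. Lemma 4 provides the required profile. ∎
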